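# Stability Certificates from Data: Sharp Sample Complexity at Local, Periodic and Quasi-Periodic Bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model, such as a Koopman operator, is usually said to certify stability when its error is below the stability margin. We show that this can demand too much data, and we determine how much is needed. We consider $C^s$ maps in dimension $d$ with a known norm bound and equilibrium point, $n$ independent snapshots with Gaussian noise, and certificates of global asymptotic stability that err with probability at most $n^{-3}$. At distance $\varepsilon$ from a transversal bifurcation, the necessary and sufficient order of $n/\log n$ is $\varepsilon^{-(2s+d)/(s-1)}$ if the equilibrium itself bifurcates. It is $\varepsilon^{-(2s+d-k)/s}$ if a periodic orbit ($k=0$) or an invariant $k$-torus appears elsewhere. Tori are assumed Diophantine, reducible and quantitatively isolated, with $s$ large enough; $s\ge7$ covers folds of limit cycles at almost every sampling interval. One certifier attains all these rates without knowing the bifurcation, by absorbing most of the estimation error into a *change of coordinates*. We also characterize, for every system satisfying a regularity condition, when a *Lyapunov function* can be learned. At tori this needs more data by a factor of order $\varepsilon^{-k/s}$.

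## 1. Introduction

One purpose of learning a nonlinear system is to conclude, with a stated confidence, that an equilibrium point attracts the whole state space. This conclusion has a *local* part, which concerns the Jacobian, and a *global* part, which excludes other invariant sets. Either part becomes hard to establish near a bifurcation, where a certificate is most needed. We ask *how many snapshots any certificate requires*, and whether the usual route through a uniform error bound or a Lyapunov function achieves this number.

**Koopman spectrum as a certificate.** Tang and Ye (2025) combined the local and global parts in a product of a linear and a radial kernel. They proposed to certify stability and detect bifurcation from the spectrum of the learned Koopman operator and a probabilistic error bound. They also asked how limit cycles and other invariant sets should be accounted for. Tang (2026) corrected the underlying spectrum–stability relation and proved convergence of learned eigenvalues outside a disk. These works give sufficient conditions and do not bound the data from below.

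**Lyapunov functions from data.** Uniform error bounds for kernel models (Köhne et al., 2025), especially bounds proportional to the distance from the equilibrium (Bold et al., 2025), allow a Lyapunov function to be transferred from the model to the system. Related approaches use Gaussian processes (Berkenkamp et al., 2016), generalization bounds (Boffi et al., 2020) or an operator Lyapunov equation (Tang and Ye, 2026). Siegelmann et al. (2026) and Koochakzadeh and Makin (2026) study the sample complexity of Lyapunov-type verification and control.

**Statistical limits.** Lower bounds are known for stabilizing linear systems (Tsiamis et al., 2022) and for inferring the stability of high-dimensional systems from time series (Costa et al., 2026). A $C^s$ map cannot be estimated uniformly from noisy data at a rate faster than $(\log n/n)^{s/(2s+d)}$ (Stone, 1982). An integral curve of a vector field can be estimated as if the dimension were $d-1$, because noise averages along it (Koltchinskii et al., 2007). This is the closest precedent for our rates. A stability certificate, however, concerns all orbits over an infinite horizon, and it must remain valid for systems in which no averaging occurs.

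**Contributions of this work.** First, we construct a certifier that is valid on a whole $C^s$ ball and measures the estimation error only *up to a change of coordinates* (Theorem 5). Second, under Gaussian noise we prove that it is optimal, up to constants and among all certifiers, at transversal local, periodic and quasi-periodic bifurcations (Theorem 8). The quasi-periodic case requires the arithmetic, reducibility, isolation and smoothness conditions of Definition 6. Away from the origin, the exponent is set by the *codimension of the invariant set about to appear*. Third, we characterize the data needed to learn a Lyapunov function, for each regular system (Theorem 9). At tori, every method that returns one is polynomially suboptimal (Corollary 10). The upper bounds also cover exact data. Proofs are collected in Appendix A.

## 2. Preliminaries

Fix a compact set $\mathbb X\subset\mathbb R^d$ with $0\in\operatorname{int}\mathbb X$, a closed cube $\Omega$ with $\mathbb X\subset\operatorname{int}\Omega$, an integer $s\ge2$, and $L\ge1$. We study $x_{t+1}=f(x_t)$ for $f$ in
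$$\mathcal F=\{f\in C^s(\Omega,\mathbb R^d):\ \|f\|_{C^s}\le L,\ f(0)=0,\ f(\mathbb X)\subset\mathbb X\},$$
where $\|f\|_{C^s}=\max_{j\le s}\sup_\Omega\|\mathrm D^jf\|$. We call $f$ *stable* if the origin is asymptotically stable and attracts all of $\mathbb X$. A matrix is *Schur* if its spectral radius is below $1$. The Koopman operator of $f$ is $u\mapsto u\circ f$.

### 2.1 Snapshots and certifiers

The data are $n$ independent pairs
$$y^{(i)}=f(x^{(i)})+\sigma\nu^{(i)},$$
with $x^{(i)}$ uniform on $\Omega$ and $\nu^{(i)}$ an independent standard Gaussian vector. The quantities $\mathbb X,\Omega,s,L$ and $\sigma\ge0$ are fixed and known.

A *certifier* is a possibly randomized rule that accepts or abstains. It is *sound* if it accepts with probability at most $n^{-3}$ under each $f\in\mathcal F$ that is not stable.

A *Lyapunov function* for $f$ is a continuous $V:\mathbb X\to[0,\infty)$, vanishing exactly at $0$, with $V(f(x))<V(x)$ for $x\ne0$. A *Lyapunov certifier* returns a continuous function or abstains. It is *sound* if, under each $f\in\mathcal F$, it returns something other than a Lyapunov function for $f$ with probability at most $n^{-3}$.

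The relevant length scales are
$$h=\begin{cases}(\log n/n)^{1/(2s+d)},&\sigma>0,\\ (\log n/n)^{1/d},&\sigma=0,\end{cases}\qquad \ell_k=h^{\frac{2s+d}{2s+d-k}}\quad(0\le k<d).\tag{1}$$
Positive constants $c,C$ may change between lines and never depend on $n$ or on the bifurcation parameter. We take $n$ above a threshold determined by the known quantities. Below it, our certifiers abstain.

### 2.2 Pseudo-orbits and the stability margin

Given $w:\mathbb X\to[0,\infty)$, a *$w$-pseudo-orbit* of $f$ is a sequence in $\mathbb X$ with $|x_{t+1}-f(x_t)|\le w(x_t)$. A periodic one is a *$w$-cycle* (cf. Conley, 1978).

We say that $f$ *tolerates* $w$ if its $w$-pseudo-orbits are uniformly asymptotically stable. That is, for each $r>0$ there are $T$ and $r'>0$ such that $|x_t|\le r$ whenever $t\ge T$ or $|x_0|\le r'$. Define
$$w_\lambda(x)=\lambda^{s-1}\min\{\lambda,|x|\}=\frac{\lambda^s|x|}{\max\{\lambda,|x|\}},\qquad H(f)=\sup\{\lambda\in(0,1]: f\text{ tolerates }w_\lambda\},$$
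with $\sup\emptyset=0$. The profile $w_\lambda$ is the size of a *linear function times a radial bump* of width $\lambda$, normalized in $C^s$. Thus $H(f)$ is a stability margin measured as a length. Note that $w_{C\lambda}\ge Cw_\lambda$ for $C\ge1$.

The next lemma is a standard converse Lyapunov statement (cf. Kellett and Teel, 2004).

**Lemma 1.** *Let $w$ be a positive multiple of some $w_\lambda$. If $f\in\mathcal F$ tolerates $2w$, then all $g\in\mathcal F$ with $|g-f|\le w$ on $\mathbb X$ share a Lyapunov function.*

### 2.3 Uniform estimation and indistinguishability

We use two classical statistical facts (Stone, 1982; Tsybakov, 2009).

**Lemma 2.** *There are a known $C_0\ge1$ and a "pilot" estimator $\tilde f$, computed from the first $\lfloor n/2\rfloor$ snapshots and taking finitely many values in $\mathcal F$, with the following property. Under each $f\in\mathcal F$, with probability at least $1-n^{-4}$,*
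$$|\tilde f-f|\le C_0w_h\quad\text{and}\quad\|\mathrm D\tilde f-\mathrm Df\|\le C_0h^{s-1}\quad\text{on }\Omega.\tag{2}$$

**Lemma 3.** *Let $\sigma>0$. Suppose that $|f-g|\le\sigma$ and that the mean of $|f-g|^2$ over $\Omega$ is at most $\sigma^2\log n/(4n)$. Then an event of probability at most $n^{-3}$ under $g$ has probability at most $n^{-5/4}$ under $f$.*

## 3. Certification up to a Change of Coordinates

Stability does not depend on coordinates. To first order, conjugating $\tilde f$ by $\mathrm{id}+u$ changes it by
$$\mathcal Lu=u\circ\tilde f-(\mathrm D\tilde f)u.$$
This is the Koopman operator of the pilot, applied componentwise, minus multiplication by the Jacobian. It is the homological operator of normal form theory (Broer et al., 1996). Errors in its range should be harmless.

### 3.1 An error seminorm from the Koopman operator

Let $\mathbb S$ be the set of nonzero points on $2C_0w_h$-cycles of $\tilde f$. It marks where the pilot cannot exclude recurrence. Suppose $\mathbb S\neq\emptyset$, write $\mathbb S_r$ for its closed $r$-neighborhood, and put $\eta=h^{s/2}$. For a $C^1$ vector field $\xi$, define the seminorm
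$$N(\xi)=\eta\sup_\Omega\|\mathrm D\xi\|+\inf_u\Big\{\sup_{\mathbb S_{2\eta}}|\xi-\mathcal Lu|+\eta\|u\|_{\rm Lip}\Big\}.\tag{3}$$
Here $u:\mathbb R^d\to\mathbb R^d$, and $\|u\|_{\rm Lip}$ is the larger of $\sup|u|$ and the Lipschitz constant of $u$.

Split the unused snapshots into $\lceil32\log n\rceil$ batches of equal size $m\asymp n/\log n$, discarding any remainder. Fix a smooth function $K$ supported in the unit ball, with integral $\operatorname{vol}\Omega$ and vanishing moments of orders $1,\dots,s-1$. For $1\le k<d$, put $\ell=\ell_k$ and $K_\ell=\ell^{-d}K(\cdot/\ell)$. Each batch gives a model
$$\hat f(x)=\tilde f(x)+\frac1m\sum_{i\in\text{batch}}K_\ell(x-x^{(i)})\big(y^{(i)}-\tilde f(x^{(i)})\big).\tag{4}$$
Since $\ell\ll h$, this model is deliberately undersmoothed. We calibrate its noise by
$$e_k=\ell^s+4\,\mathbb E\,N(G),\qquad G=\frac{\bar\sigma}{m}\sum_{i=1}^mK_\ell(\cdot-\bar x^{(i)})\bar\nu^{(i)},\qquad\bar\sigma=\sigma+3C_0h^s.\tag{5}$$
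The expectation is over simulated uniform points $\bar x^{(i)}$ and standard Gaussian vectors $\bar\nu^{(i)}$. Hence $e_k$ depends on the data only through the pilot.

**Lemma 4.** *There is a known constant $C_1$ with the following property. Condition on a pilot satisfying (2), and suppose $e_k\le\eta^2$. With probability at least $3/4$ over a batch, there is a map $\Psi=\mathrm{id}+u$ with $\|u\|_{\rm Lip}\le\eta$ and*
$$|\hat f\circ\Psi-\Psi\circ f|\le C_1e_k\quad\text{on }\mathbb S_{2\eta}.\tag{6}$$

The map $\Psi$ depends on the unknown error. The certifier uses only its existence.

### 3.2 The certifier and its soundness

The *conjugacy certifier* proceeds as follows.

1. Abstain unless every real matrix within $C_0h^{s-1}$ of $\mathrm D\tilde f(0)$ is Schur.
2. Accept if $\mathbb S=\emptyset$.
3. For each $1\le k<d$ with $e_k\le\eta^2$, let a batch vote "yes" if there is no periodic sequence in $\mathbb S_\eta$ with $|z_{t+1}-\hat f(z_t)|\le2C_1e_k$. Accept if, for some such $k$, more than half of the batches vote "yes". Otherwise abstain.

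**Theorem 5.** *For every $\sigma\ge0$, the conjugacy certifier is sound. It accepts each $f\in\mathcal F$ that tolerates $3C_0w_h$ with probability at least $1-n^{-3}$.*

Soundness requires nothing beyond $f\in\mathcal F$. The assumptions of the next section concern only when the certifier accepts.

## 4. Sample Complexity of Stability Certificates

### 4.1 Three ways of losing stability

A *family* is a curve $(f_\varepsilon)_{0\le\varepsilon\le\varepsilon_0}$ in $\mathcal F$ that is $C^\infty$ in $(\varepsilon,x)$ and satisfies $\|f_0\|_{C^s}<L$. It is *transversal* if, for some $c_0>0$, each $f_\varepsilon$ with $\varepsilon>0$ tolerates $x\mapsto c_0\varepsilon|x|$.

**Definition 6.** A transversal family has a bifurcation of

- *local type* if $\mathrm Df_0(0)$ has an eigenvalue of modulus $1$;
- *periodic type* ($k=0$) if $\mathrm Df_0(0)$ is Schur and $f_0$ has a periodic orbit $\Lambda\subset\operatorname{int}\mathbb X\setminus\{0\}$;
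- *quasi-periodic type* ($1\le k<d$) if $\mathrm Df_0(0)$ is Schur and there is a smoothly embedded torus $\Lambda=\iota(\mathbb R^k/\mathbb Z^k)\subset\operatorname{int}\mathbb X\setminus\{0\}$ satisfying (a)–(d) below.

(a) *Diophantine rotation.* We have $f_0(\iota(\theta))=\iota(\theta+\omega)$. For some $\tau\ge k$, $\operatorname{dist}(j\cdot\omega,\mathbb Z)\ge c|j|^{-\tau}$ for all nonzero $j\in\mathbb Z^k$.

(b) *Reducibility.* We have $\mathrm Df_0(\iota(\theta))P(\theta)=P(\theta+\omega)B$ for a constant matrix $B$ and a smooth invertible complex matrix function $P$ on the torus. Let $p\ge1$ bound the sizes of the Jordan blocks of $B$ with eigenvalues of modulus $1$.

(c) *Isolation.* For some $\gamma\in(0,1/2]$ and all small constants $a>0$, each $a$-cycle of $f_0$ lies within $Ca^\gamma$ of $\Lambda$ or within $Ca^\gamma$ of the origin.

(d) *Smoothness.* We have $s\ge(1+p\tau)/\gamma+k/2$.

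Section 5 verifies these conditions for classical bifurcations.

### 4.2 Sharp thresholds upon bifurcation

On the torus, the Koopman operator of $f_0$ has eigenvalues $\mathrm e^{2\pi\mathrm ij\cdot\omega}$. The noise along an eigenfunction can be removed by a change of coordinates unless its eigenvalue nearly equals an eigenvalue of $B$. At most $d$ of the relevant modes resonate in this way. Each is an average over a tube of volume $\ell^{d-k}$, whereas a pointwise estimate averages over a ball of volume $\ell^d$.

**Lemma 7.** *Consider a family of quasi-periodic type, and fix $C_2>0$. Let $f=f_\varepsilon$ with $\varepsilon\le C_2h^s$, and suppose that (2) holds. For large $n$, the set $\mathbb S$ lies within $Ch^{\gamma s}$ of $\Lambda$. If it is nonempty, then $e_k\le C\ell_k^s$.*

Our main result follows.

**Theorem 8.** *Consider a transversal family of one of the types in Definition 6. Put $\varepsilon_n=h^{s-1}$ for the local type and $\varepsilon_n=\ell_k^s$ for the other two. There are $c,C>0$, depending on the family, such that the following hold for all large $n$.*

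*(i) Let $\sigma\ge0$. If $C\varepsilon_n\le\varepsilon\le\varepsilon_0$, the conjugacy certifier accepts $f_\varepsilon$ with probability at least $1-n^{-3}$.*

*(ii) Let $\sigma>0$. If $0<\varepsilon\le c\varepsilon_n$, every sound certifier accepts $f_\varepsilon$ with probability at most $1/n$.*

The certifier in (i) knows nothing about the family, while the one in (ii) may be designed for the particular map $f_\varepsilon$. For $\sigma>0$, the thresholds read as follows.

| Bifurcation | Necessary and sufficient order of $n/\log n$ |
|---|---|
| local | $\varepsilon^{-(2s+d)/(s-1)}$ |
| periodic | $\varepsilon^{-2-d/s}$ |
| quasi-periodic, $k$-torus | $\varepsilon^{-2-(d-k)/s}$ |

In the last row, $f_\varepsilon$ is certified although its uniform distance to the non-stable map $f_0$ is polynomially smaller than the optimal uniform estimation error $h^s$.

### 4.3 Learning a Lyapunov function

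For $\rho\in(0,1]$, call $f\in\mathcal F$ *$\rho$-regular* if $\|f\|_{C^s}\le L-\rho$, the closed $\rho$-neighborhood of $f(\mathbb X)$ lies in $\mathbb X$, and $|f(x)|\ge\rho|x|$ on $\mathbb X$. A sampled flow in $\mathcal F$ that maps $\mathbb X$ into its interior and has $\|f\|_{C^s}<L$ is $\rho$-regular for some $\rho$.

The next theorem involves no bifurcation. It applies to each system individually.

**Theorem 9.** *(i) Let $\sigma\ge0$. There is a sound Lyapunov certifier that, under each $f\in\mathcal F$ with $H(f)>3C_0h$, returns a Lyapunov function for $f$ with probability at least $1-n^{-3}$.*

*(ii) Let $\sigma>0$ and $\rho\in(0,1]$. There is $c>0$ such that the following holds for all large $n$. Under each $\rho$-regular $f$ with $H(f)<ch$, every sound Lyapunov certifier abstains with probability at least $1-n^{-1/4}$.*

For (ii), we show that a returned function must serve simultaneously for many linear–radial perturbations of $f$. It then also serves for arbitrary *switching* among them, and switching can track any pseudo-orbit.

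**Corollary 10.** *Let $\sigma>0$, and consider a family of quasi-periodic type whose $f_0$ is $\rho$-regular. Learning a Lyapunov function for $f_\varepsilon$ requires, and is possible with, $n/\log n$ of order $\varepsilon^{-2-d/s}$. Certifying its stability requires, and is possible with, order $\varepsilon^{-2-(d-k)/s}$.*

## 5. Examples

**Van der Pol oscillator.** Tang and Ye (2025) use the system $\dot x_1=x_2$, $\dot x_2=\mu(1-x_1^2)x_2-x_1$. Let $f_\varepsilon$ be its time-$\Delta$ map at $\mu=-\varepsilon$, let $\mathbb X$ be a centered disk of radius below $1$, and take $L$ large. Then
$$\tfrac{\mathrm d}{\mathrm dt}|x|^2=-2\varepsilon(1-x_1^2)x_2^2.$$
Over one sampling interval, the solution is within $O(\varepsilon|x|)$ of a rotation. Hence $|f_\varepsilon(x)|\le(1-c\varepsilon)|x|$ for small $\varepsilon$, and the family is transversal and of local type.

**Folds.** Recall that a point is *chain recurrent* if it lies on an $a$-cycle for every $a>0$.

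**Proposition 11.** *Consider a family with $\mathrm Df_0(0)$ Schur. Suppose that the chain recurrent set of $f_0$ is $\{0\}\cup\Lambda$, where $\Lambda\subset\operatorname{int}\mathbb X\setminus\{0\}$ is a fixed point or an invariant torus. Suppose that, in smooth coordinates $(\theta,r,y)$ with $r\in\mathbb R$ and $\Lambda=\{r=0,y=0\}$,*
$$r^+=r-\alpha\varepsilon-\beta r^2+o(r^2+|y|+\varepsilon),\qquad y^+=My+O(r^2+|y|^2+\varepsilon),\tag{7}$$
*uniformly in $\theta$. Here $\alpha,\beta>0$, and $M$ has no eigenvalue of modulus $1$. Then, after decreasing $\varepsilon_0$, the family is transversal and satisfies (c) with $\gamma=1/2$.*

*The same holds if $\Lambda$ is a periodic orbit, or a limit cycle of a sampled family of flows, whose return map has the form (7).*

Consider such a *fold of limit cycles*, with period $T$ and sampling interval $\Delta$. Floquet's theorem gives (b) with $p=2$ and $\omega=\Delta/T$. For almost every $\Delta$, condition (a) holds with $\tau=9/8$, and (d) becomes $s\ge7$. With noisy data, the optimal exponent is then $2+(d-1)/s$. If $\Delta/T$ is rational, the bifurcation is of periodic type and the exponent is $2+d/s$. A resonant sampling interval therefore costs one dimension.

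Tori of every dimension also occur. On $\mathbb C^k$, with $\mathbb X$ the ball of radius $2\sqrt k$, take the time-one map of
$$\dot z_j=\Big(2\pi\mathrm i\omega_j-\varepsilon-\sum_i(|z_i|^2-1)^2-|z_j|^2+|z|^2/k\Big)z_j.$$
At $\varepsilon=0$, the norm $|z|$ decreases strictly except at the origin and on the torus $|z_1|=\dots=|z_k|=1$. The coordinates $r=|z|^2/k-1$ and $y_j=|z_j|^2-|z|^2/k$, with $\sum_jy_j=0$, give (7) with $M=\mathrm e^{-2}I$. Rotational symmetry gives (b) with $p=1$. For Diophantine $\omega$ and large $s$ and $L$, Theorem 8 and Corollary 10 apply.

## 6. Discussions on Koopman-based Certification

The lower bound in Theorem 8 applies to every sound spectral test, whatever its kernel, rank or regularization. Theorem 9 shows that a uniform error bound of linear–radial shape is the right tool when a Lyapunov function is wanted, for instance one obtained from a kernel Lyapunov equation. The same route is optimal for certification at local and periodic bifurcations.

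At tori, this route fails although the true system has a Lyapunov function. The data determine the dynamics accurately only up to the unknown map $\Psi$, so they cannot single out a function that is valid for all plausible systems. This resembles the gap between common and parameter-dependent Lyapunov functions in robust control (Gahinet et al., 1996).

Our results have three limitations. The lower bounds require $\sigma>0$, so we do not claim optimality for exact data. Chaotic invariant sets and non-reducible tori are covered by Theorems 5 and 9, but we prove no improved rate for them. Finally, we have not analyzed the computational cost of the certifier.

## 7. Conclusion

We have determined, up to constants, the number of noisy snapshots needed to certify global stability near the bifurcations of Definition 6. A single certifier attains every rate. The Koopman spectrum enters by deciding *which estimation errors matter*: near a reducible Diophantine torus, only the modes that resonate with the linearized dynamics do. As a result, stability can there be certified with polynomially fewer snapshots than are needed to learn a Lyapunov function.

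## References

- F. Berkenkamp, R. Moriconi, A. P. Schoellig and A. Krause (2016). Safe learning of regions of attraction for uncertain, nonlinear systems with Gaussian processes. *IEEE CDC*.
- N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine and V. Sindhwani (2020). Learning stability certificates from data. arXiv:2008.05952.
- L. Bold, F. M. Philipp, M. Schaller and K. Worthmann (2025). Kernel-based Koopman approximants for control: Flexible sampling, error analysis, and stability. *SIAM J. Control Optim.*
- H. W. Broer, G. B. Huitema and M. B. Sevryuk (1996). *Quasi-Periodic Motions in Families of Dynamical Systems*. Springer.
- C. Conley (1978). *Isolated Invariant Sets and the Morse Index*. AMS.
- M. Costa, K. Hoshisashi, F. Morone, T. Rogers and P. Barucca (2026). Fundamental limits of stability inference in high-dimensional complex systems. arXiv:2606.23644.
- P. Gahinet, P. Apkarian and M. Chilali (1996). Affine parameter-dependent Lyapunov functions and real parametric uncertainty. *IEEE Trans. Autom. Control* 41.
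- C. M. Kellett and A. R. Teel (2004). Smooth Lyapunov functions and robustness of stability for difference inclusions. *Systems Control Lett.* 52.
- F. Köhne, F. M. Philipp, M. Schaller, A. Schiela and K. Worthmann (2025). $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM J. Appl. Dyn. Syst.* 24.
- V. Koltchinskii, L. Sakhanenko and S. Cai (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35.
- A. Koochakzadeh and J. G. Makin (2026). Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518.
- R. Siegelmann, F. Paganini and E. Mallada (2026). Stability analysis and data-driven verification via recurrent Lyapunov functions. arXiv:2608.26447.
- C. J. Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
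- W. Tang (2026). Koopman operator, Koopman spectrum, and their learning on reproducing kernel Banach spaces. arXiv:2612.23590.
- W. Tang and X. Ye (2025). Koopman operator for stability analysis: Theory with a linear–radial product reproducing kernel. arXiv:2511.06063.
- W. Tang and X. Ye (2026). Koopman-based estimation of Lyapunov functions: Theory on a reproducing kernel Hilbert space. arXiv:2603.01403.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas (2022). Learning to control linear systems can be hard. arXiv:2205.14035.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix A. Technical Proofs

We use one elementary fact repeatedly. If $\mathrm Df_0(0)$ is Schur, there are a norm $|\cdot|_*$, a centered ball $\mathbb U\subset\mathbb X$ of that norm, and constants $c_2>0$ and $\vartheta<1$ such that
$$x\in\mathbb U,\quad|y-f_0(x)|\le c_2|x|\quad\Longrightarrow\quad|y|_*\le\vartheta|x|_*.\tag{8}$$
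Every family also satisfies $\|f_\varepsilon-f_0\|_{C^s}\le C\varepsilon$, and hence $|f_\varepsilon(x)-f_0(x)|\le C\varepsilon|x|$.

### A.1 Proof of Lemma 1

For $x\ne0$, let $\phi(x,y)=\min\{1,(2-|y-f(x)|/w(x))_+\}$. Put $V(0)=0$ and
$$V(x)=\sup\,(2-2^{-T})\,|x_T|\prod_{t<T}\phi(x_t,x_{t+1}),$$
where the supremum is over $T\ge0$ and sequences in $\mathbb X\setminus\{0\}$ with $x_0=x$. Only segments of $2w$-pseudo-orbits contribute. Therefore $V(x)\ge|x|$, and $V(x)\to0$ as $x\to0$.

On $\{|x|\ge r\}$, only boundedly many $T$ matter, and the terms are equicontinuous in $x$. Thus $V$ is continuous.

Let $x\neq0$ and $y=g(x)$. If $y=0$, then $V(y)<V(x)$. Otherwise $\phi(x,y)=1$. Prepending $x$ to a sequence starting at $y$ multiplies its term by $(2-2^{-T-1})/(2-2^{-T})>1$. Since only boundedly many $T$ matter for $V(y)$, again $V(y)<V(x)$. ∎

### A.2 Proof of Lemma 2

Partition $\Omega$ into congruent cubes of side between $C'h$ and $2C'h$. On each cube, fit a polynomial of degree below $s$ by least squares.

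We have $nh^d\ge\log n$. For large $C'$, Bernstein's inequality and a union bound show the following with probability at least $1-n^{-4}/2$: every cube contains at least $cnh^d$ points, and its normalized Gram matrix of rescaled monomials is bounded below by $cI$. Taylor's theorem and Gaussian tails then bound the uniform error by
$$Ch^s+C\sigma\sqrt{\log n/(nh^d)}\le Ch^s,$$
outside a further event of probability $n^{-4}/2$.

Let $\tilde f$ be a nearest element, in the uniform norm, of a fixed finite $h^s$-net of $\mathcal F$. Then $\varphi=\tilde f-f$ satisfies $\sup|\varphi|\le Ch^s$. The interpolation inequality
$$\sup\|\mathrm D\varphi\|\le C\big(h^{-1}\sup|\varphi|+h^{s-1}\sup\|\mathrm D^s\varphi\|\big)$$
gives the derivative bound. Since $\varphi(0)=0$, we obtain (2). ∎

### A.3 Proof of Lemma 3

Under $g$, the second moment of the likelihood ratio of $f$ to $g$ is
$$\big(\mathbb E_x\,\mathrm e^{|f(x)-g(x)|^2/\sigma^2}\big)^n\le\Big(1+\frac{\log n}{2n}\Big)^n\le n^{1/2},$$
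because $\mathrm e^t\le1+2t$ on $[0,1]$. By the Cauchy–Schwarz inequality, the event has probability at most $n^{-3/2}n^{1/4}$ under $f$. ∎

### A.4 Proof of Lemma 4

Write $e=e_k$ and $\xi=\hat f-\mathbb E\hat f$, with expectations conditional on the pilot.

*Size of the noise.* Put $b_i=(f-\tilde f)(x^{(i)})$ and $a=C_0h^s$, so that $|b_i|\le a$. The field $\xi$ is the sum of a measurement part, distributed as $(\sigma/\bar\sigma)G$, and the centered version $\xi'$ of $m^{-1}\sum_iK_\ell(\cdot-x^{(i)})b_i$. By symmetrization,
$$\mathbb EN(\xi')\le2\,\mathbb EN\Big(\frac1m\sum_iK_\ell(\cdot-x^{(i)})\,\varsigma_ib_i\Big),$$
where the $\varsigma_i$ are independent symmetric signs.

Given the points, realize $\varsigma_i$ as $\operatorname{sign}(\bar\nu^{(i)}\cdot b_i)$ times an independent sign of mean $|b_i|/a$. If $b_i=0$, take $\varsigma_i$ independent of $\bar\nu^{(i)}$. Then
$$\mathbb E[\bar\nu^{(i)}\mid\varsigma_i]=\sqrt{2/\pi}\,\varsigma_ib_i/a.$$
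Jensen's inequality gives $\mathbb EN(\xi')\le\sqrt{2\pi}\,(a/\bar\sigma)\,\mathbb EN(G)$. Since $\sqrt{2\pi}<3$, we get $\mathbb EN(\xi)\le\mathbb EN(G)\le e/4$.

Call the batch *good* if $N(\xi)<e$. By Markov's inequality, this has probability at least $3/4$.

*The conjugacy.* For a good batch, (3) provides $u$ such that
$$\sup\|\mathrm D\xi\|\le e/\eta,\qquad\|u\|_{\rm Lip}\le e/\eta\le\eta,\qquad|\xi-\mathcal Lu|\le e\ \text{ on }\mathbb S_{2\eta}.$$
For large $n$ we have $\mathbb S_{3\eta+\ell}\subset\Omega$, so the moment conditions on $K$ give $|\mathbb E\hat f-f|\le C\ell^s$ on $\mathbb S_{3\eta}$. For $x\in\mathbb S_{2\eta}$ and $z=x+u(x)$,
$$\begin{aligned}\hat f(z)-\Psi(f(x))={}&[f(z)-f(x)-\mathrm D\tilde f(x)u(x)]+[\mathbb E\hat f(z)-f(z)]\\&+[\xi(z)-\xi(x)]+[\xi(x)-\mathcal Lu(x)]+[u(\tilde f(x))-u(f(x))].\end{aligned}$$
The five brackets are bounded, respectively, by
$$L(e/\eta)^2+C_0h^{s-1}e/\eta,\qquad C\ell^s,\qquad(e/\eta)^2,\qquad e,\qquad C_0h^se/\eta.$$
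Each is at most $Ce$, because $\ell^s\le e\le\eta^2$ and $h^{s-1}\le\eta$. ∎

### A.5 Proof of Theorem 5

Let $\mathcal E$ be the event that (2) holds and that, for each $k$ considered in Step 3, more than half of the batches are good. For a given $k$, Hoeffding's inequality bounds the conditional probability of failure by $\exp(-\lceil32\log n\rceil/8)\le n^{-4}$. Hence $\mathcal E$ has probability at least $1-dn^{-4}\ge1-n^{-3}$. We work on $\mathcal E$.

*Soundness.* Suppose that $f$ is not stable and that Step 1 is passed. Then $\mathrm Df(0)$ is Schur. The points of $\mathbb X$ not attracted to the origin therefore form a nonempty, compact, forward invariant set that excludes $0$. By Birkhoff's recurrence theorem, it contains a point $x$ with $\liminf_{T\to\infty}|f^T(x)-x|=0$.

On this set, $w_h$ is bounded below by a positive number. For a sufficiently close return, the periodic repetition of $x,f(x),\dots,f^{T-1}(x)$ is thus a $2C_0w_h$-cycle of $\tilde f$. It lies in $\mathbb S$, so Step 2 does not accept.

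Choose the return so close that also $2|f^T(x)-x|\le C_1\min_ke_k$. For each good batch, (6) shows that $\Psi$ maps this cycle to a periodic sequence in $\mathbb S_\eta$ with $|z_{t+1}-\hat f(z_t)|\le2C_1e_k$. Every good batch votes "no", and the certifier abstains.

*Acceptance.* Suppose that $f$ tolerates $3C_0w_h$. A matrix $F$ examined in Step 1 is within $2C_0h^{s-1}$ of $\mathrm Df(0)$. Hence $|Fx-f(x)|\le3C_0w_h(x)$ on a small centered ball. By tolerance, orbits of $F$ starting close enough to the origin stay in this ball and converge to $0$. Thus $F$ is Schur.

Every $2C_0w_h$-cycle of $\tilde f$ is a $3C_0w_h$-cycle of $f$, and is therefore zero. Hence $\mathbb S=\emptyset$, and Step 2 accepts. ∎

### A.6 Proof of Lemma 7

*Step 1: localization.* A $2C_0w_h$-cycle of $\tilde f$ is a $Ch^s$-cycle of $f_0$. By (c), it lies within $Ch^{\gamma s}$ of $\Lambda$ or of the origin. It also satisfies $|x_{t+1}-f_0(x_t)|\le Ch^{s-1}|x_t|$, so in the second case (8) forces it to be zero. Since $\eta\le h^{\gamma s}$, the set $\mathbb S_{2\eta}$ lies within $Ch^{\gamma s}$ of $\Lambda$.

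It remains to prove $\mathbb EN(G)\le C\ell^s$, where $\ell=\ell_k$. In both cases of (1), we have $m\ge ch^{-d}$ and $\ell/h=\ell^{k/(2s+d)}$, and
$$\bar\sigma^2/m\le Ch^{2s+d}=C\ell^{2s+d-k},\qquad m\ell^d\ge c\ell^k.\tag{9}$$

*Step 2: the derivative of $G$.* Let $m_*$ be the largest number of points $\bar x^{(i)}$ in a ball of radius $\ell$. Chernoff's bound and a covering argument give $\mathbb Em_*\le C(m\ell^d+\log n)$.

Given the points, each entry of $\mathrm DG(x)$ is a centered Gaussian with standard deviation at most $C\bar\sigma m^{-1}\ell^{-d-1}\sqrt{m_*}$. Apply the Gaussian maximal inequality on a grid of mesh $n^{-C'}$. For large $C'$, the discretization error is negligible, because $\|\mathrm D^2G\|\le C\ell^{-d-2}\max_i|\bar\nu^{(i)}|$. With (9), we obtain
$$\mathbb E\sup_\Omega\|\mathrm DG\|\le C\ell^{s-k/2-1}\sqrt{\log n\,\Big(1+\frac{\log n}{m\ell^d}\Big)}\le C\ell^{s-k-1}\log n.\tag{10}$$

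*Step 3: Fourier coefficients.* The function $\zeta(\theta)=P(\theta+\omega)^{-1}G(\iota(\theta))$ has Fourier coefficients
$$\zeta_j=\frac{\bar\sigma}m\sum_i\Gamma_j(\bar x^{(i)})\bar\nu^{(i)},\qquad\Gamma_j(x)=\int P(\theta+\omega)^{-1}K_\ell(\iota(\theta)-x)\,\mathrm e^{-2\pi\mathrm ij\cdot\theta}\,\mathrm d\theta.$$
The integrand is supported on a set of $\theta$ of measure at most $C\ell^k$. Integration by parts gives, for every integer $q\ge0$,
$$\|\Gamma_j(x)\|\le C_q\ell^{k-d}(1+\ell|j|)^{-q}.$$
Moreover, $\Gamma_j$ vanishes outside the $\ell$-neighborhood of $\Lambda$, whose volume is at most $C\ell^{d-k}$. Computing the second moment and using (9), we find
$$\mathbb E|\zeta_j|\le C_q\ell^s(1+\ell|j|)^{-q}.\tag{11}$$

*Step 4: removing the non-resonant modes.* Let $J=\ell^{-1-\delta}$, where $\delta>0$ is a constant chosen in Step 5. By (a), the points $\mathrm e^{2\pi\mathrm ij\cdot\omega}$ with $|j|\le J$ are separated by at least $\kappa=cJ^{-\tau}$. Let $\mathcal J$ consist of those $|j|\le J$ whose point is at distance at least $\kappa/2$ from every eigenvalue of $B$.

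At most $d$ indices with $|j|\le J$ are omitted. By (11) with $q$ large,
$$\mathbb E\sum_{j\notin\mathcal J}|\zeta_j|\le C\ell^s+C_q\ell^{s+\delta q-k(1+\delta)}\le C\ell^s.\tag{12}$$

For $z$ on the unit circle, $\|(z-B)^{-1}\|\le C(1+\sum_\mu|z-\mu|^{-p})$, where $\mu$ ranges over the eigenvalues of $B$ of modulus $1$. Among the points indexed by $\mathcal J$, the $i$-th closest to $\mu$ is at distance at least $ci\kappa$. Since $p\tau\ge k$,
$$\sum_{j\in\mathcal J}\|(\mathrm e^{2\pi\mathrm ij\cdot\omega}-B)^{-1}\|\le C(J^k+\kappa^{-p}\log J)\le CJ^{p\tau}\log n.$$
Consequently, the function
$$v(\theta)=\sum_{j\in\mathcal J}(\mathrm e^{2\pi\mathrm ij\cdot\omega}-B)^{-1}\zeta_j\,\mathrm e^{2\pi\mathrm ij\cdot\theta}$$
satisfies
$$\mathbb E\|v\|_{C^1}\le C\ell^sJ^{1+p\tau}\log n.\tag{13}$$

Define $u(\iota(\theta))=\operatorname{Re}[P(\theta)v(\theta)]$. Extend $u$ to $\mathbb R^d$ by componentwise Lipschitz extension and truncation, so that $\|u\|_{\rm Lip}\le C\|v\|_{C^1}$. By (b), at $x_0=\iota(\theta)$,
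$$u(f_0(x_0))-\mathrm Df_0(x_0)u(x_0)=\operatorname{Re}\big[P(\theta+\omega)\big(v(\theta+\omega)-Bv(\theta)\big)\big].$$
The right side differs from $G(x_0)$ by at most $C\sum_{j\notin\mathcal J}|\zeta_j|$.

*Step 5: leaving the torus.* For $x\in\mathbb S_{2\eta}$, choose a nearest point $x_0\in\Lambda$. By Step 1 and (2), each of
$$|x-x_0|,\qquad|\tilde f(x)-f_0(x_0)|,\qquad\|\mathrm D\tilde f(x)-\mathrm Df_0(x_0)\|,\qquad\eta$$
is at most $Ch^{\gamma s}$. Using the above $u$ in (3) therefore gives
$$N(G)\le C\sum_{j\notin\mathcal J}|\zeta_j|+Ch^{\gamma s}\big(\sup\|\mathrm DG\|+\|v\|_{C^1}\big).$$
By (10), (12) and (13),
$$\mathbb EN(G)\le C\ell^s\big(1+h^{\gamma s}\ell^{-(1+\delta)(1+p\tau)}\log n\big).$$
Finally, $h^{\gamma s}=\ell^{\gamma(s-sk/(2s+d))}$, and (d) gives
$$\gamma\Big(s-\frac{sk}{2s+d}\Big)>\gamma\Big(s-\frac k2\Big)\ge1+p\tau.$$
For small $\delta$, we conclude that $\mathbb EN(G)\le C\ell^s$. ∎

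### A.7 Proof of Theorem 8

*(i)* If $c_0\varepsilon\ge3C_0h^{s-1}$, then $f_\varepsilon$ tolerates $3C_0w_h$ by transversality, and Theorem 5 applies. This settles the local type. For the other types, we may assume $\varepsilon\le Ch^{s-1}$.

Suppose $\varepsilon\ge C_2h^s$ with $C_2$ large. Outside $\mathbb U$, we then have $3C_0w_h(x)\le c_0\varepsilon|x|$. Every $3C_0w_h$-pseudo-orbit of $f_\varepsilon$ therefore enters $\mathbb U$ within a uniformly bounded time. By (8), it then remains there and contracts. Theorem 5 again applies, which settles the periodic type.

It remains to treat the quasi-periodic type with $C\ell_k^s\le\varepsilon\le C_2h^s$. We work on the event $\mathcal E$ of A.5. Step 1 is passed for large $n$, since $\mathrm Df_0(0)$ is Schur. If $\mathbb S=\emptyset$, the certifier accepts. Otherwise, Lemma 7 gives $e_k\le C'\ell_k^s\le\eta^2$ for large $n$.

Suppose that a good batch votes "no", as witnessed by $(z_t)$. The map $\Psi$ is a bijection of $\mathbb R^d$ whose inverse is $2$-Lipschitz. The points $x_t=\Psi^{-1}(z_t)$ lie in $\mathbb S_{2\eta}$, so they are in $\mathbb X$ and bounded away from $0$. By (6),
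$$|x_{t+1}-f_\varepsilon(x_t)|\le2\,|z_{t+1}-\Psi(f_\varepsilon(x_t))|\le6C_1e_k.$$
For large $C$, the right side is at most $c_0\varepsilon|x_t|$. This nonzero cycle contradicts transversality. Hence all good batches vote "yes", and the certifier accepts.

*(ii)* We construct a map $g\in\mathcal F$ that is not stable and satisfies the hypotheses of Lemma 3 together with $f_\varepsilon$. The claim then follows by applying that lemma to the event of acceptance.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the unit ball, and supported in the ball of radius $2$. For the local type, put
$$g(x)=f_\varepsilon(x)+\chi(x/\lambda)\big[(1+\varepsilon)\mathrm Df_0(0)-\mathrm Df_\varepsilon(0)\big]x,\qquad\lambda=(C'\varepsilon)^{1/(s-1)}.$$
The matrix $\mathrm Dg(0)$ has spectral radius above $1$, so $g$ is not stable. Moreover,
$$\int|g-f_\varepsilon|^2\le C\varepsilon^2\lambda^{d+2}\le C\varepsilon^{(2s+d)/(s-1)}.$$

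For the other types, put $\lambda=(C'\varepsilon)^{1/s}$. Mollifying the indicator of a neighborhood of $\Lambda$ gives a cutoff $\chi_\lambda$ that equals $1$ on $\Lambda$, is supported within $3\lambda$ of $\Lambda$, and satisfies $\|\mathrm D^j\chi_\lambda\|\le C\lambda^{-j}$. Put
$$g=f_\varepsilon+\chi_\lambda(f_0-f_\varepsilon).$$
The set $\Lambda$ is invariant under $g$, so $g$ is not stable. Moreover,
$$\int|g-f_\varepsilon|^2\le C\varepsilon^2\lambda^{d-k}\le C\varepsilon^{(2s+d-k)/s}.$$

In both constructions, $\|g-f_\varepsilon\|_{C^s}=O(1/C')$. A large fixed $C'$ thus ensures $\|g\|_{C^s}\le L$ for small $\varepsilon$. The modified values are near $0$ or near $\Lambda$, so $g(\mathbb X)\subset\mathbb X$. Also $g(0)=0$, and hence $g\in\mathcal F$.

If $\varepsilon\le c\varepsilon_n$ with $c$ small, the integrals are as small a multiple of $\log n/n$ as we wish. Since $\sup|g-f_\varepsilon|\to0$, Lemma 3 applies. ∎

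### A.8 Proof of Theorem 9

*(i)* If $\tilde f$ tolerates $2C_0w_h$, return the function that Lemma 1 provides for $\tilde f$ and $w=C_0w_h$. Otherwise abstain. Under (2), any returned function is a Lyapunov function for $f$. If $H(f)>3C_0h$, then $f$ tolerates $3C_0w_h$, so under (2) the pilot tolerates $2C_0w_h$.

*(ii) A finite set of perturbations.* Put $\lambda=c_1h$ and $w=w_\lambda$, and let $\chi$ be as in A.7. For $z\in\mathbb X$ and a matrix $E$ with $\|E\|\le1$, define
$$g_{z,E}(x)=f(x)+b\lambda^s\,\chi\Big(\frac{x-z}\lambda\Big)\frac{Ex}{\max\{\lambda,|z|\}}.$$
On the support of the perturbation, $|x|\le3\max\{\lambda,|z|\}$. Its $C^s$ norm is therefore at most $Cb$. Fix $b>0$ so that this is at most $\rho$. Then $g_{z,E}\in\mathcal F$.

Put $\beta=\min\{\rho/2,\,b/(4+4L)\}$. Let $z$ range over a $\lambda$-net of $\mathbb X$, and let $E$ range over a $\beta\rho/(8b)$-net of the unit ball of matrices. For large $n$, this gives a set $\mathcal G$ of at most $C\lambda^{-d}\le n$ maps.

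Each $g\in\mathcal G$ satisfies $|g-f|\le3b\lambda^s$ and $\int|g-f|^2\le C\lambda^{2s+d}$. Choose $c_1$ so small that Lemma 3 applies. Under $f$, the probability that the certifier returns a function that fails for some $g\in\mathcal G$ is then at most $n\cdot n^{-5/4}$.

Suppose that it returns a function with probability above $n^{-1/4}$. Then $\mathcal G$ has a common Lyapunov function. Since $\mathcal G$ is finite and $\mathbb X$ is compact, the orbits obtained by arbitrary switching within $\mathcal G$ are uniformly asymptotically stable.

*Tracking a pseudo-orbit.* Let $(x_t)$ be a $\beta w$-pseudo-orbit of $f$. If $x_0=0$, it is identically zero, so assume $x_0\ne0$. Regularity gives $|x_{t+1}|\ge\rho|x_t|/2$, and hence $w(x_{t+1})\ge\rho w(x_t)/2$. We construct a switched orbit with $x'_0=x_0$ and
$$|x'_t-x_t|\le\beta w(x_t)\le|x_t|/2.\tag{14}$$

Assume (14) at time $t$. Then $w(x_t)/2\le w(x'_t)\le2w(x_t)$, and
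$$|x_{t+1}-f(x'_t)|\le\beta(1+L)w(x_t)\le bw(x'_t)/2.$$
Choose a net point $z$ within $\lambda$ of $x'_t$. As $E$ ranges over the whole unit ball, $g_{z,E}(x'_t)$ fills a ball centered at $f(x'_t)$ with radius between $bw(x'_t)/2$ and $2bw(x'_t)$. This ball contains $x_{t+1}$. Rounding $E$ to the net gives a next state $x'_{t+1}$ with
$$|x'_{t+1}-x_{t+1}|\le\frac{\beta\rho}{8b}\cdot4bw(x_t)\le\beta w(x_{t+1}).$$

This proves (14) for all $t$, so $|x_t|\le2|x'_t|$. Hence $f$ tolerates $\beta w_\lambda\ge w_{\beta\lambda}$, and $H(f)\ge\beta c_1h$. The claim follows with $c=\beta c_1$. ∎

### A.9 Proof of Corollary 10

Orbits of $f_0$ on $\Lambda$ are $C\varepsilon$-pseudo-orbits of $f_\varepsilon$ that do not converge to the origin. Since $w_\lambda\ge c\lambda^s$ on $\Lambda$, this gives $H(f_\varepsilon)\le C\varepsilon^{1/s}$. For small $\varepsilon$, the map $f_\varepsilon$ is $\rho/2$-regular. Theorem 9(ii) therefore applies when $\varepsilon\le ch^s$.

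When $\varepsilon\ge C_2h^s$, the proof in A.7 shows that $f_\varepsilon$ tolerates $3C_0w_h$. The Lyapunov certifier of A.8 then succeeds. The statement on certification is Theorem 8. ∎

### A.10 Proof of Proposition 11

*Cycles near $\Lambda$.* Consider an $a$-cycle of $f_\varepsilon$ in a small neighborhood of $\Lambda$. Put $\bar r=\max_t|r_t|$ and $\bar y=\max_t|y_t|$. Hyperbolicity of $M$ and periodicity give
$$\bar y\le C\max_t|y_{t+1}-My_t|\le C(\bar r^2+\bar y^2+\varepsilon+a).$$
Hence $\bar y\le C(\bar r^2+\varepsilon+a)$. It follows that
$$r_{t+1}-r_t\le-\alpha\varepsilon-\beta r_t^2+R,\qquad R=\delta(\bar r^2+\varepsilon)+Ca,$$
where $\delta>0$ can be made arbitrarily small by shrinking the neighborhood and $\varepsilon_0$.

By periodicity, there is a time $t$ with $r_{t+1}\ge r_t$ and either $r_t=-\bar r$ or $r_{t+1}=\bar r$. At this time, $\alpha\varepsilon+\beta r_t^2\le R$ and $|r_t|\ge\bar r-R$. Thus
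$$\alpha\varepsilon+\beta\bar r^2\le(1+2\beta\bar r)R.$$
For small $\delta$, we conclude that
$$\varepsilon+\bar r^2+\bar y\le Ca.\tag{15}$$

*Isolation.* By compactness, the $a$-cycles of $f_0$ approach its chain recurrent set as $a\to0$. The sets $\{0\}$ and $\Lambda$ are disjoint and invariant, so each such cycle stays near one of them. Near the origin, contraction bounds its size by $Ca$. Near $\Lambda$, (15) bounds its distance from $\Lambda$ by $C\sqrt a$. This proves (c) with $\gamma=1/2$.

*Transversality.* Suppose that a $c_0\varepsilon|x|$-pseudo-orbit of $f_\varepsilon$ stays outside $\mathbb U$ for more steps than the $c_0\varepsilon$-packing number of $\mathbb X$. Two of its points are then within $c_0\varepsilon$ of each other, which yields a $Cc_0\varepsilon$-cycle of $f_\varepsilon$ outside $\mathbb U$.

This is also an $O(\varepsilon)$-cycle of $f_0$, so it lies near $\Lambda$ when $\varepsilon_0$ is small. For small $c_0$, this contradicts (15). Every such pseudo-orbit therefore enters $\mathbb U$ within a uniformly bounded time, and (8) gives tolerance.

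*Return maps.* For a periodic orbit, retain one point of the cycle per period. For a limit cycle, retain one point per turn and project it along the flow to a Poincaré section. Each period or turn contains boundedly many steps. By Lipschitz dependence on initial conditions, the retained points form a $Ca$-cycle of the return map, so (15) applies to them. The remaining points lie within $C(\bar r+\bar y+\varepsilon+a)$ of $\Lambda$. The arguments for isolation and transversality are unchanged. ∎
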